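\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tx}{\tilde x}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\Q}{\mathbb Q}
\newcommand{\V}{\mathbb V}

\title{\bf Limit Theory for Change-plane Functional Response Quantile Regression: A Correction and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothing the indicator in a change-plane model makes Gaussian inference possible, but it also moves the target of estimation. We revisit the main limit theorem of Guan, Li, Liu and You for functional response quantile regression. It asserts that the estimated coefficient functions and grouping parameter are asymptotically normal about their true values and asymptotically independent. We show that this theorem is false as stated, even for Gaussian errors. We then prove a corrected theorem for the same estimator. The two rates, the covariance of the functional part and the independence are retained. The centering and the covariance of the grouping parameter change, and we require a denser sampling grid. The proof treats one grid point at a time. Its probabilistic tools are variance bounds, Bernstein's inequality and the Lindeberg central limit theorem.
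\end{abstract}

\section{Introduction}
A change-plane model splits a population by an unknown hyperplane and fits a separate regression on each side. Following \citet{horowitz}, \citet{seo} smoothed the indicator of the half-space in order to obtain a normal limit for the hyperplane. \citet{zhang} used this device in quantile regression, and \citet{muk} extended the least squares theory to much smaller bandwidths. For functional responses, \citet{glly}, henceforth GLLY, studied the model
\begin{equation}\label{model}
y(s)=x^T\beta_0(s)+\tx^T\theta_0(s)I(z_1+z_2^T\gamma_0\ge0)+e(s),\qquad s\in[0,1].
\end{equation}
Here $\tx\in\mathbb R^d$ is a subvector of $x\in\mathbb R^p$, and $e(s)$ has conditional $\tau$-th quantile zero. They estimate $\alpha_0=(\beta_0^T,\theta_0^T)^T$ in a reproducing kernel Hilbert space (RKHS), after replacing the indicator by a smooth function $G(\cdot/h)$. Their main estimation result, Theorem 2, asserts that
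\begin{equation}\label{claim}
\sqrt n\,\Lambda(s)^{-1/2}\{\hat\alpha(s)-\alpha_0(s)\}\stackrel d\to\mathcal N(0,\mathbf I),\qquad
\sqrt{n/h}\,(\hat\gamma-\gamma_0)\stackrel d\to\mathcal N(0,\Q^{-1}\V\Q^{-1}),
\end{equation}
with independent limits. The matrices are recalled in Section \ref{sec2}.

Our aim was a simpler proof of (\ref{claim}), but the statement has to be corrected first. To see why, take a scalar threshold, a unit jump and no noise. To first order, the check loss at $\gamma_0+hu$ is proportional to
\[
(1-\tau)\int_{-\infty}^uG(w)\,dw+\tau\int_u^\infty\{1-G(w)\}\,dw .
\]
This is smallest where $G(u)=\tau$, whereas $G(0)=1/2$. The resulting shift has order $h$, which is much larger than $\sqrt{h/n}$.

The closest earlier result on such a shift is due to \citet{ol}. For a finite-dimensional Gaussian mixture likelihood, they bound the shift of both parameter blocks by $O(h)$ and prove a normal approximation about the shifted point. They localize by comparing the smoothed and unsmoothed risks, as we do. \citet{muk} also pass through the minimizer of the smoothed population risk. On the functional side, the usual route is that of \citet{sc}, who derive a Bahadur representation from a concentration inequality over a Sobolev ball. We use their penalized norm and its reproducing kernel, but not that inequality. Analysis at separate grid points appears in \citet{llm}, for an estimator that is itself computed point by point. Localization by convexity \citep{pollard} and linearization of a nonsmooth score \citep{huber} are classical.

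This paper makes three contributions. First, we give a counterexample to each half of (\ref{claim}). Second, we find the correct joint limit, with a formula for the shift and for the covariance of $\hat\gamma$. The result covers every pair of bandwidth and penalty sequences allowed by GLLY. Third, we give an elementary proof. At each grid point the loss depends on finitely many parameters. We bound its fluctuation by a union bound and average over the grid, so no empirical process is indexed by functions and the dependence within a curve can be arbitrary. The proofs of GLLY are in a supplement that we have not seen, so our comparison of methods is with the usual route just described.

Section \ref{sec2} states the corrected theorems, and Remark \ref{cost} lists the hypotheses we add. Section \ref{sec3} presents the counterexample, and Section \ref{sec4} concludes. Complete proofs follow in the Supplementary Material.

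\section{Estimation procedure}\label{sec2}
Fix $\tau\in(0,1)$. We observe $n$ independent subjects from (\ref{model}) on a common grid $s_1,\dots,s_m$. Let $\cH$ be the Sobolev space of order $r$ on $[0,1]$. Let the penalty $J$ be a nonnegative symmetric bilinear form on $\cH^{p+d}$, and write $J(\alpha)=J(\alpha,\alpha)$. With $\rho_\tau(b)=b\{\tau-I(b\le0)\}$, the estimator $(\hat\alpha,\hat\gamma)$ minimizes
\begin{equation}\label{crit}
\frac1{nm}\sum_{i,j}\Big[\rho_\tau\Big\{y_i(s_j)-x_i^T\beta(s_j)-\tx_i^T\theta(s_j)G\Big(\frac{z_{1i}+z_{2i}^T\gamma}h\Big)\Big\}-\rho_\tau\{e_i(s_j)\}\Big]+\frac\lambda2J(\alpha)
\end{equation}
over $\cH^{p+d}\times\Theta$. The subtracted term is free of the parameters and makes the criterion integrable. Let $(\alpha_n,\gamma_n)$ minimize the expectation of (\ref{crit}) given the grid. Both minimizers exist with probability tending to one, and any measurable choice may be used.

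Put $q=z_1+z_2^T\gamma_0$, and let $v_2$ collect the predictors other than $z_1$. Conditionally on $v_2$, let $\nu$ be the density of $q$, and let $F_s$ and $f_s$ be the distribution function and density of $e(s)$. Their dependence on $v_2$ is suppressed. Write $\gamma=\gamma_0+hu$ with $u\in U=(\Theta-\gamma_0)/h$, and set
\[
I_u=I(q+hz_2^Tu\ge0),\quad G_u=G(q/h+z_2^Tu),\quad W_u=(x^T,\tx^TG_u)^T,\quad W^*=(x^T,\tx^TI_0)^T.
\]
Define $G_u'$ and $G_u''$ from $G'$ and $G''$ in the same way. Let $\pi$ be the density of the grid points, $N=\lambda^{1/(2r)}$, and
\[
A(s)=\E\{f_s(0)W_0W_0^T\},\qquad\langle\phi,\psi\rangle_\lambda=\int_0^1\phi(s)^TA(s)\psi(s)\pi(s)\,ds+\lambda J(\phi,\psi).
\]
The reproducing kernel $R$ of this inner product satisfies $\langle R(\cdot,s)b,\phi\rangle_\lambda=b^T\phi(s)$. Throughout, $c$ and $C$ are positive constants that may change from line to line.

\subsection{The risk near the boundary}
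Let $\Delta_s$ be the value of $\tx^T\theta_0(s)$ at $q=0$, that is, the jump across the plane. It is a function of $v_2$. Define
\[
\Psi_s(b)=\E[\rho_\tau\{e(s)-b\}-\rho_\tau\{e(s)\}\mid v_2]=\int_0^b\{F_s(t)-\tau\}\,dt,\qquad k_u(w)=G(w)-I(w\ge z_2^Tu).
\]
We shall see that the risk at $(\alpha_0,\gamma_0+hu)$ is approximately $hD(u)$, where
\[
D_s(u)=\E\Big[\nu(0)\int\Psi_s\{\Delta_sk_u(w)\}\,dw\Big],\qquad D(u)=\int_0^1D_s(u)\pi(s)\,ds.
\]
Split the inner integral at $z_2^Tu$ and differentiate. With $\bar G=G(z_2^Tu)$, this gives
\begin{align}
\nabla D_s(u)&=\E[\nu(0)\{\Psi_s(\Delta_s\bar G)-\Psi_s(\Delta_s\bar G-\Delta_s)\}z_2],\label{grad}\\
\nabla^2D_s(u)&=\E[\nu(0)G'(z_2^Tu)\Delta_s\{F_s(\Delta_s\bar G)-F_s(\Delta_s\bar G-\Delta_s)\}z_2z_2^T].\label{hess}
\end{align}

\subsection{Properties of subgroup identification}
\begin{assumption}\label{A1}\leavevmode
\begin{enumerate}[(i)]
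\item $z_2$ is bounded, and $x$ is a bounded function of $(q,v_2)$ that is uniformly Lipschitz in $q$. The set $\Theta$ is compact with $\gamma_0$ in its interior. For every $u\in U$, the events $\{I_u=I_0=0\}$ and $\{I_u=I_0=1\}$ have positive probability.
\item Given $v_2$, the process $e$ is independent of $z_1$, and $F_s(0)=\tau$. The densities $f_s$ and $\nu$ are bounded and Lipschitz, uniformly in $(s,v_2)$.
\item The $s_j$ are independent draws from a positive continuous density $\pi$ on $[0,1]$, independent of the subjects.
\item $\E\{f_s(0)xx^T\mid z_1,z_2\}\ge c\,\mathbf I$ for all $s$.
\item $\cH^{p+d}$ contains $\alpha_0$ and is complete under $\|\cdot\|_\lambda$, and
\begin{equation}\label{sob}
\|\phi\|_\infty\le CN^{-1/2}\|\phi\|_\lambda\qquad\text{for all }\phi\in\cH^{p+d}.
\end{equation}
\end{enumerate}
\end{assumption}

Three conditions of GLLY cannot hold literally, and they must be interpreted for (\ref{claim}) to have content. Their 1(i) makes $z_1$ both bounded and of everywhere positive density, so we impose boundedness on $x$ and $z_2$ only. Positivity of the density then gives the last part of our (i). Their 1(iv) has $W^*$ in place of $x$, which makes the matrix singular given $(z_1,z_2)$, so we read it as our (iv). Their 2(i), on the smoothness of the joint distribution function of $e(s)$ and $e(t)$, can hold only for $s\ne t$, and we do not use it. Their 1(v) provides a uniformly bounded eigenbasis. This implies (\ref{sob}) by the Cauchy--Schwarz inequality, since $\sum_l(1+\lambda l^{2r})^{-1}\le C/N$.

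\begin{assumption}\label{A2}\leavevmode
\begin{enumerate}[(i)]
\item $G$ is twice differentiable and $G(w)+G(-w)=1$. The derivatives $G'$ and $G''$ are bounded and integrable, and $\int(1+|w|)|G(w)-I(w\ge0)|\,dw<\infty$.
\item $D$ has a unique minimizer $u^*$, and $\Q_*=\nabla^2D(u^*)$ is positive definite.
\item $r>1$, $N\to0$, $\lambda=o(h)$, $h=o(N)$, and $n\min(h,N^2)/\log^2n\to\infty$.
\item $mN^2\to\infty$.
\end{enumerate}
\end{assumption}

Part (i) is GLLY's condition on $G$. Part (iii) follows from their conditions on the tuning parameters. They assume $N\to0$, $h=o(N)$, $nh^2\to\infty$ and $nhN^{2r-1}\to0$. Hence $N^{2r-1}=o(h)$, which gives $\lambda=o(h)$ and $r>1$. The condition of their Theorem 1 reads $nN^{r+2-1/(4r)}\to\infty$, so $nN^2$ grows at least as a power of $n$.

Part (ii) holds automatically when $G'>0$, as for the normal or logistic distribution function, under GLLY's assumption that
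\[
\Q=G'(0)\int_0^1\E\{\nu(0)f_s(0)\Delta_s^2z_2z_2^T\}\pi(s)\,ds
\]
is positive definite. Indeed, for $b\ne0$ the set of $(s,v_2)$ where $\nu(0)f_s(0)\Delta_sz_2^Tb\ne0$ has positive measure. On this set the scalar factor in (\ref{hess}) is positive, because $0$ lies strictly between the two arguments of $F_s$. Elsewhere it is nonnegative. Thus $\nabla^2D$ is positive definite everywhere. By (\ref{grad}), $b^T\nabla D(tb)$ has a positive limit as $t\to\infty$, so the minimum is attained.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1} and \ref{A2},
\begin{align}
\|\alpha_n-\alpha_0\|_\lambda&=O_p(h+\lambda^{1/2}),&(\gamma_n-\gamma_0)/h&=u^*+O_p(h+\lambda^{1/2}+m^{-1/2}),\label{bias}\\
\|\hat\alpha-\alpha_n\|_\lambda&=O_p(n^{-1/2}),&\hat\gamma-\gamma_n&=O_p(\sqrt{h/n}).\label{rate}
\end{align}
\end{theorem}

For the limit law, put $\Gamma_{st}(b,\bar b)=\E[\{I(e(s)\le b)-\tau\}\{I(e(t)\le\bar b)-\tau\}\mid v_2]$ and
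\begin{align*}
\Lambda(s)&=\iint R(s,t)\,\E\{\Gamma_{tt'}(0,0)W^*W^{*T}\}\,R(t',s)\,\pi(t)\pi(t')\,dt\,dt',\\
\V_{st}&=\E\Big[\nu(0)\Delta_s\Delta_tz_2z_2^T\int G'(w)^2\,\Gamma_{st}\{\Delta_sk_{u^*}(w),\Delta_tk_{u^*}(w)\}\,dw\Big],\\
\V_*&=\iint\V_{st}\,\pi(s)\pi(t)\,ds\,dt.
\end{align*}
Here $\Lambda(s)$ is GLLY's covariance, with its factors ordered so that it is a matrix. Their $\V$ is obtained from $\V_*$ by setting both arguments of $\Gamma_{st}$ to zero.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold. Fix $s\in[0,1]$ such that $\Lambda(s)\ge c\,\mathbf I$ for large $n$. Then
\[
\begin{pmatrix}\sqrt n\,\Lambda(s)^{-1/2}\{\hat\alpha(s)-\alpha_n(s)\}\\ \sqrt{n/h}\,(\hat\gamma-\gamma_n)\end{pmatrix}
\stackrel d\to\mathcal N\left(0,\begin{pmatrix}\mathbf I&0\\0&\Q_*^{-1}\V_*\Q_*^{-1}\end{pmatrix}\right).
\]
\end{theorem}

\begin{corollary}\label{C1}
The following replacements may be made in Theorem \ref{T2}.
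\begin{enumerate}[(a)]
\item If $n(h^2+\lambda)=o(N)$, then $\alpha_n(s)$ may be replaced by $\alpha_0(s)$.
\item If $nh(h^2+\lambda+m^{-1})\to0$, then $\gamma_n$ may be replaced by $\gamma_0+hu^*$.
\item If $\tau=1/2$, every $f_s$ is even and $nh(h^2+\lambda)\to0$, then $\gamma_n$ may be replaced by $\gamma_0$.
\end{enumerate}
\end{corollary}

\begin{remark}
All three rate conditions in Corollary \ref{C1} hold, together with Assumption \ref{A2}(iii)--(iv), for $r=2$, $N=n^{-2/5}$, $h=n^{-3/4}$ and $m=n$. Part (a) needs $nh^2\to0$, whereas GLLY require $nh^2\to\infty$.
\end{remark}

\begin{remark}\label{cost}
We add three hypotheses to those of GLLY. The first is the lower bound on $\Lambda(s)$, a uniform version of the invertibility implicit in (\ref{claim}). The second is Assumption \ref{A2}(ii), which is new only if $G'$ is not everywhere positive. The third is $mN^2\to\infty$ in place of $mN^2/h\to\infty$. Their condition lets $m$ grow arbitrarily slowly, for example when $r=2$, $N=n^{-1/5}$ and $h=n^{-9/20}$. In mean estimation, so sparse a common grid rules out the root-$n$ rate over a Sobolev ball \citep{cy}. We do not claim that our grid condition is the weakest possible.
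\end{remark}

\section{Case study: a Gaussian counterexample}\label{sec3}
Take $x=\tx=z_2=1$, $\beta_0\equiv0$, $\theta_0\equiv1$, $\gamma_0=0$ and $\Theta=[-1,1]$. Let $\Phi$ be the standard normal distribution function, and let
\[
y_i(s_j)=I(z_{1i}\ge0)+(\varepsilon_{i0}+\varepsilon_{ij})/\sqrt2-\Phi^{-1}(\tau),
\]
where all $z_{1i}$, $\varepsilon_{i0}$ and $\varepsilon_{ij}$ are independent standard normal variables. The error is thus a random intercept plus measurement noise. A bounded $z_1$ with a smooth density that is positive on $[-1,1]$ would serve equally well. Choose $\pi\equiv1$, $G=\Phi$, $r=2$, $J(\phi)=\int(|\phi|^2+|\phi''|^2)$, and
\[
m=n,\qquad\lambda=n^{-1},\qquad N=n^{-1/4},\qquad h=n^{-7/20}.
\]

\begin{proposition}\label{P1}
This example satisfies the hypotheses of GLLY's Theorem 2, read as explained after Assumption \ref{A1}. It also satisfies those of Theorem \ref{T2} at every $s$.
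\begin{enumerate}[(a)]
\item If $\tau\ne1/2$, then $(\hat\gamma-\gamma_0)/h\stackrel p\to u^*\ne0$. Hence $\sqrt{n/h}\,|\hat\gamma-\gamma_0|\stackrel p\to\infty$.
\item If $\tau=1/2$, then $\sqrt{n/h}\,(\hat\gamma-\gamma_0)$ has a centered normal limit whose variance is strictly larger than $\V/\Q^2$.
\item If $\tau=1/2$, then $\sqrt n\,|\Lambda(s)^{-1/2}\{\hat\alpha(s)-\alpha_0(s)\}|\stackrel p\to\infty$ for every $s$.
\end{enumerate}
\end{proposition}

Thus each of the three differences between the conclusion of Theorem \ref{T2} and (\ref{claim}) is needed. Part (a) also contradicts GLLY's Theorem 1, which asserts a rate at which $(\hat\gamma-\gamma_0)/h$ tends to zero.

\section{Conclusion}\label{sec4}
The smoothed estimator is jointly asymptotically normal at the rates GLLY state, with independent components. Its center is the minimizer of the smoothed population criterion, which can be at distance of order $h$ from the truth. A small bandwidth makes this shift negligible for the coefficient functions. For the grouping parameter the shift dominates the sampling error whenever $u^*\ne0$.

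Two problems remain. One is to estimate $u^*$ accurately enough for inference on $\gamma_0$ at a general quantile level. The other is to find the limit law on sparser grids. We have not examined GLLY's results on subgroup testing.

\appendix
\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Three lemmas}
Let $P_n$ and $P$ denote the average and the expectation over subjects, with the grid held fixed. We abbreviate ``with probability tending to one'' to w.h.p. Put
\[
\langle\phi,\psi\rangle_m=\frac1m\sum_j\phi(s_j)^T\psi(s_j),\qquad[\phi,\psi]_m=\langle A\phi,\psi\rangle_m+\lambda J(\phi,\psi).
\]
Given $v_2$, we often use the substitution $q=h(w-z_2^Tu)$. It turns $G_u$ into $G(w)$, $I_u$ into $I(w\ge0)$, $G_u-I_0$ into $k_u(w)$, and the law of $q$ into $h\nu(q)\,dw$. Since $\nu$ and $z_2$ are bounded,
\begin{equation}\label{layer}
\begin{gathered}
P|G_u-I_u|+P|G_u'|+P|G_u''|\le Ch,\\
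P|I_u-I_{\bar u}|+P|G_u-G_{\bar u}|+P|G_u'-G_{\bar u}'|\le Ch|u-\bar u|.
\end{gathered}
\end{equation}
In particular $A(s)=\E\{f_s(0)W^*W^{*T}\}+O(h)$. Assumption \ref{A1}(i) and (iv) then give $c\,\mathbf I\le A(s)\le C\,\mathbf I$ for large $n$.

\begin{lemma}[The grid]\label{L1}
Fix $s$ and a vector $b$, and put $\kappa=R(\cdot,s)b$. Then $\|\kappa\|_\lambda\le CN^{-1/2}$. Moreover, uniformly in $\phi$,
\begin{enumerate}[(a)]
\item $[\phi,\phi]_m=\{1+o_p(1)\}\|\phi\|_\lambda^2$;
\item $[\phi,\kappa]_m=b^T\phi(s)+o_p(1)\|\phi\|_\lambda$;
\item $m^{-2}\sum_{j,l}R(s,s_j)\E\{\Gamma_{s_js_l}(0,0)W^*W^{*T}\}R(s_l,s)=\Lambda(s)+o_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound follows from $\|\kappa\|_\lambda^2=b^T\kappa(s)$ and (\ref{sob}). Define the operator $K_t$ by $\langle K_t\phi,\psi\rangle_\lambda=\phi(t)^TA(t)\psi(t)$. Then
\[
[\phi,\psi]_m-\langle\phi,\psi\rangle_\lambda=\langle\phi,\bar K\psi\rangle_\lambda,\qquad\bar K=m^{-1}\sum_j(K_{s_j}-\E K_{s_j}).
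\]
Each $K_t$ has rank at most $p+d$, and $\|K_t\phi\|_\lambda\le CN^{-1/2}|\phi(t)|$ by (\ref{sob}). Hence its squared Hilbert--Schmidt norm is at most $CN^{-2}$, and so is $\E\|K_{s_1}\kappa\|_\lambda^2$. By independence,
\[
\E\|\bar K\|_{\rm HS}^2+\E\|\bar K\kappa\|_\lambda^2\le C/(mN^2)\to0.
\]
This proves (a) and (b). In (c), each term with $j\ne l$ has mean $\Lambda(s)=O(N^{-1})$ and second moment $O(N^{-2})$. Terms with disjoint indices are independent, so the off-diagonal average has variance $O\{1/(mN^2)\}$. The diagonal contributes $O_p\{1/(mN)\}$.
\end{proof}

By (a), $\|\phi\|_m^2+\lambda J(\phi)$ is w.h.p.\ within constant factors of $\|\phi\|_\lambda^2$. We use this without further comment.

At a single location $s$, let $a=(a_\beta^T,a_\theta^T)^T\in\mathbb R^{p+d}$ stand for $\alpha(s)-\alpha_0(s)$. The error of the fitted quantile, the loss and the risk are
\[
g=W_u^Ta+\tx^T\theta_0(s)(G_u-I_0),\qquad\ell_s(a,u)=\rho_\tau\{e(s)-g\}-\rho_\tau\{e(s)\},\qquad M_s=P\ell_s=P\Psi_s(g).
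\]
With $\theta=\theta_0(s)+a_\theta$, the two scores are
\[
\xi_s(a,u)=\{I(e(s)\le g)-\tau\}W_u,\qquad\zeta_s(a,u)=\{I(e(s)\le g)-\tau\}\,\tx^T\theta\,G_u'z_2.
\]
Thus $P\xi_s=\partial_aM_s$ and $P\zeta_s=\partial_uM_s$. Also put $\xi_s^*=\{I(e(s)\le0)-\tau\}W^*$ and $\omega(b)=\min(|b|^2,|b|)$.

\begin{lemma}[The risk at one location]\label{L2}
The following hold uniformly in $s$ and $t$.
\begin{enumerate}[(a)]
\item For all $a$ and all $u\in U$,
\[
M_s(a,u)\ge c\,\omega(a)+c\,\omega(\theta_0(s))h|u|-Ch(1+|a|),\qquad P\ell_s^2\le C(|a|^2+h+h|u|).
\]
\item On bounded sets of $(a,u)$ and $(\bar a,\bar u)$,
\begin{gather*}
|\partial_aM_s(0,u)|+|\partial_{au}^2M_s(a,u)|\le Ch,\qquad|\partial_{aa}^2M_s(a,u)-A(s)|\le C(|a|+h),\\
M_s(0,u)=hD_s(u)+O(h^2),\qquad\partial_uM_s(0,u)=h\nabla D_s(u)+O(h^2),\\
P|\xi_s(a,u)-\xi_s(\bar a,\bar u)|^2\le C(|a-\bar a|+h|u-\bar u|),\qquad P|\xi_s(a,u)-\xi_s^*|^2\le C(|a|+h),\\
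P|\zeta_s(a,u)-\zeta_s(\bar a,\bar u)|^2\le Ch(|a-\bar a|+|u-\bar u|).
\end{gather*}
\item As $(a,\bar a,u,h)\to(0,0,u^*,0)$,
\[
h^{-1}\partial_{uu}^2M_s(a,u)\to\nabla^2D_s(u^*),\qquad h^{-1}P\{\zeta_s(a,u)\zeta_t(\bar a,u)^T\}\to\V_{st}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The second bound follows from $|\ell_s|\le|g|$ and (\ref{layer}). For the first, replace $G_u$ by $I_u$ in $g$. By (\ref{layer}) this changes $M_s$ by at most $Ch(1+|a|)$. After padding $d$-vectors with zeros, the new $g$ equals $x^Tb$, where
\[
b=a_\beta+a_\theta I_u+\theta_0(s)(I_u-I_0)
\]
is determined by $(z_1,z_2)$. The convex function $b\mapsto\E\{\Psi_s(x^Tb)\mid z_1,z_2\}$ vanishes at $0$ together with its gradient. Its Hessian is Lipschitz and is at least $c\,\mathbf I$ at $0$. The function is therefore at least $c\,\omega(b)$.

On the two events where $I_u=I_0$, the vector $b$ equals $a_\beta$ and $a_\beta+a_\theta$ respectively. Their probabilities are positive and continuous in $\gamma\in\Theta$, hence bounded below. Using $\omega(b_1+b_2)\le4\omega(b_1)+4\omega(b_2)$, we get $P\omega(b)\ge c\,\omega(a)$. Where $I_u\ne I_0$, the vector $b$ is within $C|a|$ of $\pm\theta_0(s)$, so also
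\[
P\omega(b)\ge\tfrac14\omega(\theta_0(s))P(I_u\ne I_0)-C\omega(a).
\]
A weighted average of these two bounds proves (a), provided $P(I_u\ne I_0)\ge ch|u|$. To check this, note that
\[
P(I_u\ne I_0)=h\,\E\{\nu(0)|z_2^Tu|\}+O(h^2|u|^2).
\]
The expectation is at least $c|u|$, by (\ref{hess}) and the positivity of $\Q_*$. This settles the case of small $h|u|$. The general case follows because $P(I_u\ne I_0)$ is nondecreasing along rays and $hU$ is bounded.

(b) By (\ref{layer}), $P|g|\le C(|a|+h)$. The first line now follows from
\[
\partial_aM_s=P[\{F_s(g)-\tau\}W_u],\qquad\partial_{aa}^2M_s=P\{f_s(g)W_uW_u^T\},\qquad|\partial_{au}^2M_s|\le CP|G_u'|.
\]
For the second line, substitute $q=h(w-z_2^Tu)$ and then set $q=0$ in $\tx$ and $\nu$. Each integrand changes by at most $Ch(1+|w|)|k_u(w)|$, so the error is $O(h^2)$. What remains is $hD_s(u)$ and $h\nabla D_s(u)$. For the latter, integrate $\{F_s(\Delta_sk_u)-\tau\}\Delta_sG'=\partial_w\Psi_s(\Delta_sk_u)$ on each side of $z_2^Tu$ and compare with (\ref{grad}).

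For the last two lines, let $\bar g$ correspond to $(\bar a,\bar u)$. Given the predictors, $I(e(s)\le g)$ and $I(e(s)\le\bar g)$ differ with probability at most
\[
C|g-\bar g|\le C(|a-\bar a|+|G_u-G_{\bar u}|).
\]
Likewise $I(e(s)\le g)$ and $I(e(s)\le0)$ differ with probability at most $C|g|$. All factors in the scores are bounded, and $\zeta_s$ contains the factor $G_u'$. Changing one factor at a time and applying (\ref{layer}) gives the three bounds.

(c) We have
\[
\partial_{uu}^2M_s=P\big[\{f_s(g)(\tx^T\theta)^2(G_u')^2+(F_s(g)-\tau)\tx^T\theta\,G_u''\}z_2z_2^T\big].
\]
After the substitution, $(g,\tx^T\theta,\nu(q))$ is within $C(|a|+h+h|w|)$ of $(\Delta_sk_{u^*}(w),\Delta_s,\nu(0))$, except on an interval of length at most $C|u-u^*|$. The integrand is Lipschitz in this triple. Both it and its Lipschitz constant are at most $C\{|G'(w)|+|G''(w)|\}$. Dominated convergence therefore applies, uniformly in $s$.

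In the limit, the expression in braces is the derivative of $\{F_s(\Delta_sk_{u^*}(w))-\tau\}\Delta_sG'(w)$ for $w\ne z_2^Tu^*$. That function vanishes at $\pm\infty$. The integral is thus its left limit minus its right limit at $z_2^Tu^*$, which gives (\ref{hess}). The second limit follows by the same domination, since bounded marginal densities make $\Gamma_{st}$ Lipschitz.
\end{proof}

Let $\epsilon=(\log n/n)^{1/2}$. Let $\mathcal F_s$ consist of the following functions, with $u,\bar u\in U$:
\begin{itemize}
\item $\ell_s(a,u)/(1+|a|)$, for $|a|\le n$;
\item $I(e(s)=g)$ and the coordinates of $\xi_s(a,u)-\xi_s(\bar a,\bar u)$ and $\zeta_s(a,u)-\zeta_s(\bar a,\bar u)$, for $|a|,|\bar a|\le1$.
\end{itemize}

\begin{lemma}[The noise at one location]\label{L3}
There are random variables $\varrho(s_j)\ge0$ with $\|\varrho\|_m=O_p(\epsilon^2)$ such that
\[
|(P_n-P)f|\le C\epsilon(Pf^2)^{1/2}+\varrho(s_j)\qquad\text{for all $j$ and all }f\in\mathcal F_{s_j}.
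\]
\end{lemma}

\begin{proof}
Condition on the grid and fix $s=s_j$. The class is uniformly bounded. Its parameters lie in a set of fixed dimension and diameter $O(n)$. Cut this set into $n^{O(1)}$ cells of diameter $n^{-3}$. Within a cell, $g$ and all continuous factors vary by $O(n^{-2})$. An indicator can change only if $e(s)$ lies in an interval of length $O(n^{-2})$ determined by the predictors. Hence the functions of one type from one cell lie between two bounded functions $f_-\le f_+$ with $P(f_+-f_-)\le Cn^{-2}$. In particular $(Pf_\pm^2)^{1/2}\le(Pf^2)^{1/2}+C/n$.

For a bounded $f$, Bernstein's inequality gives $|(P_n-P)f|\le C\{(yPf^2/n)^{1/2}+y/n\}$ with probability at least $1-2\exp(-y)$. Apply it to all the $f_\pm$, with $y$ a large multiple of $\log n$. By a union bound, outside an event $\mathcal B_s$ of probability at most $n^{-2}$,
\[
|(P_n-P)f|\le C\{\epsilon(Pf^2)^{1/2}+\epsilon^2\}\qquad\text{for all }f\in\mathcal F_s.
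\]
Take $\varrho(s)=C\{\epsilon^2+I(\mathcal B_s)\}$. Then $\E\|\varrho\|_m^2\le C\epsilon^4$ by linearity of expectation.
\end{proof}

\section{Proof of Theorem \ref{T1}}
From now on $a=\alpha-\alpha_0$ is a function. Write $\cM_n(a,u)$ for the criterion (\ref{crit}) and $\cM(a,u)$ for its expectation given the grid. Their minimizers are $(\hat a,\hat u)$ and $(a_n,u_n)$.

\medskip\noindent\emph{Step 1: localization.}
Average Lemma \ref{L3} over the grid. By Lemma \ref{L2}(a) and $\epsilon^2=o(h)$, uniformly over $\|a\|_\infty\le n$ and $u\in U$,
\begin{equation}\label{noise}
|\cM_n(a,u)-\cM(a,u)|\le o_p(1)\{\sqrt h\,\|a\|_\lambda+h+h|u|\}.
\end{equation}
Put $\Omega(t)=\min(t^2,N^{1/2}t)$. We have $\omega(a(s_j))\ge|a(s_j)|^2/(1+\|a\|_\infty)$. Hence, by (\ref{sob}), w.h.p.
\[
m^{-1}\sum_j\omega(a(s_j))+\lambda J(a)\ge c\,\Omega(\|a\|_\lambda).
\]
The average of $\omega(\theta_0(s_j))$ has a positive limit, since $\Q_*\ne0$. Also $J(\alpha_0+a)\ge J(a)/2-J(\alpha_0)$ and $\lambda=o(h)$. Finally, $\sqrt h\,t\le h+\Omega(t)$ once $h\le N$, which absorbs the terms linear in $\|a\|_\lambda$. Lemma \ref{L2}(a) and (\ref{noise}) therefore give, w.h.p.,
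\begin{equation}\label{coer}
\cM_n(a,u)\ge c\,\Omega(\|a\|_\lambda)+ch|u|-Ch\qquad(\|a\|_\infty\le n,\ u\in U).
\end{equation}
When $\|a\|_\infty=n$, the right side is at least $cnN\to\infty$, whereas $\cM_n(0,u)\le C$. By convexity in $a$, the region $\|a\|_\infty\ge n$ can be discarded. By (\ref{coer}) minimizing sequences are bounded, so a minimizer exists by weak lower semicontinuity.

Since $\cM_n(0,0)\le Ch$ w.h.p.\ and $h=o(N)$, (\ref{coer}) yields, w.h.p.,
\[
|\hat u|\le C,\qquad\|\hat a\|_\lambda\le C\sqrt h,\qquad\|\hat a\|_\infty\le C\sqrt{h/N}\to0.
\]
For small vectors $b$ and bounded $u$, Lemma \ref{L2}(b) gives
\begin{equation}\label{local}
M_s(b,u)\ge M_s(0,u)-Ch|b|+c|b|^2.
\end{equation}
The $D_s$ are uniformly Lipschitz by (\ref{grad}), so $m^{-1}\sum_jD_{s_j}\to D$ in probability, uniformly on bounded sets. Now use (\ref{noise}), (\ref{local}) and Lemma \ref{L2}(b) in the inequality $\cM_n(\hat a,\hat u)\le\cM_n(0,u^*)$. After division by $h$, this gives $D(\hat u)\le D(u^*)+o_p(1)$. Hence $\hat u\stackrel p\to u^*$.

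The same argument applies to $\cM$, so $\|a_n\|_\infty\stackrel p\to0$ and $u_n\stackrel p\to u^*$. In particular, $\hat u$ and $u_n$ are w.h.p.\ interior points of $U$.

\medskip\noindent\emph{Step 2: the population minimizer.}
From $\cM(a_n,u_n)\le\cM(0,u_n)$ and (\ref{local}) we get $\|a_n\|_\lambda^2\le C(h\|a_n\|_\lambda+\lambda)$ w.h.p. This is the first half of (\ref{bias}). Next expand the equation $h^{-1}\partial_u\cM(a_n,u_n)=0$ about $(0,u^*)$. By Lemma \ref{L2}(b) and (c),
\begin{equation}\label{shift}
\{\Q_*+o_p(1)\}(u_n-u^*)=-m^{-1}\sum_j\nabla D_{s_j}(u^*)+O_p(h+\|a_n\|_m).
\end{equation}
The summands are independent and bounded, with mean $\nabla D(u^*)=0$. The second half of (\ref{bias}) follows.

\medskip\noindent\emph{Step 3: linearization.}
Put $\delta=\hat a-a_n$ and $\eta=\hat u-u_n$, and define
\[
S(s_j)=(P_n-P)\xi_{s_j}(a_n(s_j),u_n),\qquad T=m^{-1}\sum_j(P_n-P)\zeta_{s_j}(a_n(s_j),u_n).
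\]
Given the grid, $(a_n,u_n)$ is not random. Second moments and (\ref{layer}) thus give $\|S\|_m=O_p(n^{-1/2})$ and $T=O_p(\sqrt{h/n})$.

Every one-sided directional derivative of $\cM_n$ at $(\hat a,\hat u)$ is nonnegative. The scores give the derivative of each loss term, except at ties $e_i(s_j)=g$. By Lemma \ref{L3}, the fraction of ties at $s_j$ is at most $\varrho(s_j)$. Taking each direction with both signs, we obtain
\[
|\langle P_n\xi(\hat a,\hat u),\phi\rangle_m+\lambda J(\hat\alpha,\phi)|\le C\|\varrho\|_m\|\phi\|_m,\qquad
\Big|m^{-1}\sum_jP_n\zeta_{s_j}(\hat a(s_j),\hat u)\Big|\le C\|\varrho\|_m.
\]
The corresponding population expressions vanish at $(a_n,u_n)$. Subtract them, and use the following identity for each score $\sigma\in\{\xi,\zeta\}$:
\[
P_n\sigma(\hat a,\hat u)-P\sigma(a_n,u_n)=(P_n-P)\sigma(a_n,u_n)+P\tilde\sigma+(P_n-P)\tilde\sigma,
\]
where $\tilde\sigma=\sigma(\hat a,\hat u)-\sigma(a_n,u_n)$. Evaluate $P\tilde\sigma$ by integrating the second derivatives of Lemma \ref{L2} along the segment between the two minimizers. Bound $(P_n-P)\tilde\sigma$ by Lemmas \ref{L3} and \ref{L2}(b). Uniformly in $\phi$, the result is
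\begin{align}
[\delta,\phi]_m&=-\langle S,\phi\rangle_m+O_p(E_1)\|\phi\|_m,\label{linA}\\
h\{\Q_*+o_p(1)\}\eta&=-T+O_p(E_2),\label{linB}
\end{align}
where
\begin{align*}
E_1&=(\|a_n\|_\infty+\|\delta\|_\infty+h)\|\delta\|_m+h|\eta|+\epsilon(\|\delta\|_m+h|\eta|)^{1/2}+\epsilon^2,\\
E_2&=h\|\delta\|_m+\epsilon\sqrt h\,(\|\delta\|_m+|\eta|)^{1/2}+\epsilon^2.
\end{align*}
Let $X=\sqrt n\,\|\delta\|_\lambda+\sqrt{nh}\,|\eta|$, and let $\iota=\log n/\sqrt{nh}$, which tends to zero. By Step 1,
\begin{equation}\label{small}
\sqrt n\,E_1+\sqrt{n/h}\,E_2\le o_p(1)X+C(\iota X)^{1/2}+C\iota=o_p(1+X).
\end{equation}
Take $\phi=\delta$ in (\ref{linA}) and apply Lemma \ref{L1}(a). Together with (\ref{linB}) and (\ref{small}), this gives $X\le O_p(1)+o_p(1)X$. Hence $X=O_p(1)$, which is (\ref{rate}).\qed

\section{Proofs of Theorem \ref{T2} and Corollary \ref{C1}}
\begin{proof}[Proof of Theorem \ref{T2}]
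By Theorem \ref{T1}, (\ref{sob}) and Assumption \ref{A2}(iii),
\[
\sqrt{n/N}\,E_1=O_p\Big\{\frac{h+\lambda^{1/2}+n^{-1/2}}N+\Big(\frac hN\Big)^{1/2}+\Big(\frac{\log n}{\sqrt n\,N}\Big)^{1/2}+\frac{\log n}{\sqrt{nN}}\Big\}=o_p(1).
\]
We have $P\xi_t^*=0$ for all $t$. By Lemma \ref{L2}(b), the mean of $\|S-P_n\xi^*\|_m^2$ given the grid is therefore at most $C(\|a_n\|_m+h)/n=o_p(N/n)$. Take $\phi=R(\cdot,s)b$ in (\ref{linA}), for each coordinate vector $b$, and apply Lemma \ref{L1}(b). Together with (\ref{linB}) and (\ref{small}), this gives
\[
\sqrt n\,\delta(s)=-\sqrt n\,P_nY+o_p(1),\qquad\sqrt{nh}\,\eta=-\Q_*^{-1}\sqrt n\,(P_n-P)Z+o_p(1),
\]
where
\[
Y=\frac1m\sum_jR(s,s_j)\xi^*_{s_j},\qquad Z=\frac1{m\sqrt h}\sum_j\zeta_{s_j}(a_n(s_j),u_n).
\]
Given the grid, these are sums of independent and identically distributed vectors. We have $PY=0$ and, w.h.p.,
\[
|Y|\le CN^{-1/2},\qquad|Z|\le Ch^{-1/2},\qquad P|Z|\le Ch^{1/2}.
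\]
Lemma \ref{L1}(c) gives $PYY^T=\Lambda(s)+o_p(1)$. Lemma \ref{L2}(c) gives $PZZ^T=m^{-2}\sum_{j,l}\V_{s_js_l}+o_p(1)=\V_*+o_p(1)$. The cross moment satisfies $|PYZ^T|\le C\sqrt{h/N}\to0$.

Both $|\Lambda(s)^{-1/2}Y|$ and $|Z|$ are uniformly $o(\sqrt n)$, so Lindeberg's condition holds. The conditional characteristic function of the normalized sums thus converges in probability to that of the stated normal law. Bounded convergence removes the conditioning.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Parts (a) and (b) follow from (\ref{bias}) and (\ref{sob}). In (c), each $\Psi_s$ is even, and $k_{-u}(-w)=-k_u(w)$ for almost all $w$. Hence each $D_s$ is even. The unique minimizer $u^*$ is then $0$, and every summand in (\ref{shift}) vanishes. Thus $u_n=O_p(h+\lambda^{1/2})$.
\end{proof}

\section{Proof of Proposition \ref{P1}}
\emph{The hypotheses.} GLLY's rate conditions hold because $N\to0$, $nN\to\infty$ and
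\begin{gather*}
n^{-1/2}\lambda^{-1/4-1/(2r)+1/(16r^2)}=n^{-1/64},\qquad h/N=nhN^3=n^{-1/10},\\
h/(mN^2)=n^{-17/20},\qquad nh^3=n^{-1/20},\qquad nh^2=n^{3/10}.
\end{gather*}
Also $mN^2=n^{1/2}$. The normal densities satisfy the smoothness conditions, and $G=\Phi$ satisfies their kernel conditions with $k'=1$. For $s\ne t$ the errors have correlation $1/2$, so $\Gamma_{st}(0,0)$ is a constant $\Gamma_0>0$. Hence $\Q$ and $\V$ are positive, and Assumption \ref{A2}(ii) follows.

For their 1(v) we use Proposition 2.2 of \citet{sc} with constant weight. It provides a uniformly bounded, $L_2$-orthonormal basis $\{\varphi_l\}$ of $\cH$ with $\int\varphi_l''\varphi_j''=\mu_lI(l=j)$ and $1+\mu_l\asymp l^4$. The constant function can be taken as one of its members. Here $A$ does not depend on $s$, so multiplying the $\varphi_l$ by scaled eigenvectors of $A$ gives the required basis. The constant $\alpha_0$ has a finite expansion in it, so their summability condition holds too.

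Finally, $\Lambda(s)=\Gamma_0\bar R\,\E(W^*W^{*T})\bar R^T$ with $\bar R=\int R(s,t)\,dt$. For $\kappa$ as in Lemma \ref{L1} and any fixed $\phi$,
\begin{equation}\label{pen}
|\lambda J(\kappa,\phi)|\le\{\lambda J(\phi)\}^{1/2}\|\kappa\|_\lambda=O(n^{-3/8})=o(h).
\end{equation}
The reproducing property, applied to constant $\phi$, now gives $\bar RA\to\mathbf I$. So $\Lambda(s)$ has a positive definite limit.

\medskip\noindent\emph{Part (a).} Put $t_\tau=\Phi^{-1}(\tau)\ne0$. By (\ref{grad}),
\[
D'(0)=\nu(0)\int_0^{1/2}\{\Phi(t_\tau+b)+\Phi(t_\tau-b)-2\Phi(t_\tau)\}\,db.
\]
The integrand vanishes at $b=0$, and its derivative has the sign of $-t_\tau$ for $b>0$. Hence $D'(0)\ne0$ and $u^*\ne0$. Theorem \ref{T1} and $nh\to\infty$ give the claim.

\medskip\noindent\emph{Part (b).} Corollary \ref{C1}(c) applies, with $u^*=0$ and limiting variance $\V_*/\Q_*^2$. By (\ref{hess}),
\[
\Q_*=\nu(0)G'(0)\{\Phi(1/2)-\Phi(-1/2)\}<\nu(0)G'(0)\Phi'(0)=\Q.
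\]
For $s\ne t$, the variables $e_\pm=\{e(s)\pm e(t)\}/2$ are independent centered normals, and
\[
\Gamma_{st}(b,b)=\tfrac14-\tfrac12P(|e_+-b|<|e_-|).
\]
This is smallest at $b=0$. Hence $\V_*\ge\V>0$.

\medskip\noindent\emph{Part (c).} The vector $\partial_aM_t(0,u_n)$ does not depend on $t$. By the substitution and $u_n\stackrel p\to0$, it equals $h\{B+o_p(1)\}$, where
\[
B=\nu(0)\int[\Phi\{k_0(w)\}-\tfrac12]\,(1,G(w))^T\,dw.
\]
The factor in square brackets is odd and has the sign of $-w$. The second coordinate of $B$ therefore equals $\nu(0)\int[\Phi(k_0)-\frac12](G-\frac12)\,dw$, which is negative.

Now expand the first-order condition for $a_n$ in the direction $\kappa=R(\cdot,s)b$. By Lemma \ref{L2}(b),
\[
[a_n,\kappa]_m=-\langle\partial_aM(0,u_n),\kappa\rangle_m-\lambda J(\alpha_0,\kappa)+O_p\{(\|a_n\|_\infty+h)\|a_n\|_mN^{-1/2}\}.
\]
Here $\|a_n\|_\lambda=O_p(h)$ by (\ref{bias}), so the last term is $O_p(h^2/N)=o_p(h)$. The penalty term is $o(h)$ by (\ref{pen}). Apply Lemma \ref{L1}(b) to $a_n$ and to the constant function $A^{-1}\partial_aM(0,u_n)$, using (\ref{pen}) again. This gives
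\[
a_n(s)=-hA^{-1}B+o_p(h).
\]
Theorem \ref{T2} gives $\hat\alpha(s)-\alpha_n(s)=O_p(n^{-1/2})$. Since $B\ne0$, $\sqrt n\,h\to\infty$ and $\Lambda(s)$ is bounded, the claim follows.\qed

\end{document}
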